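\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Sol}{\mathcal S}
\newcommand{\CD}{{}^C_0D_t^{\alpha}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bf Equi-asymptotic stability, memory resets and\\[0.5ex]
the converse of the fractional Lyapunov theorem}\\[3ex]
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

\noindent{\bf Abstract:}
The fractional Lyapunov theorem of Li, Chen and Podlubny, proved for general class-$\mathcal K$ functions by Shi and Zhou, deduces the asymptotic stability of $\CD x=f(t,x)$, $0<\alpha<1$, from a function $V$ with
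$$
\alpha_1(\|x\|)\le V(t,x)\le\alpha_2(\|x\|),\qquad \CD V(t,x(t))\le-\alpha_3(\|x(t)\|).
$$
We strengthen its conclusion until it becomes an equivalence. For continuous $f$, a continuous $V$ exists if and only if the origin is equi-asymptotically stable, that is, stable and attractive uniformly in the initial value. In that case $V$ can be taken convex in $x$ and smooth in $(t^\alpha,x)$, with $\CD V\le-V$. A function $V$ of class $C^1$ up to $t=0$ exists if and only if, in addition, the origin is asymptotically stable for the ordinary differential equation $\dot\xi=f(0,\xi)$. For $f$ locally Lipschitz in $x$, a time-independent $V$ exists if and only if the origin is asymptotically stable uniformly over all resets of the memory and the clock, an interval of duration $\tau$ between resets being counted as $\tau^\alpha$. In the last two cases $V$ can be taken of class $C^\infty$. Each equivalence has a local and a global form, and holds for a class of memory kernels that includes multi-term, distributed-order and tempered derivatives. For every $\alpha$ the three conditions differ already for autonomous planar systems. A nonautonomous example shows that asymptotic stability alone does not produce a Lyapunov function.
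\vspace{3mm}

\section{Introduction}

Lyapunov's method for ordinary differential equations has two halves. The direct theorems derive stability from a Lyapunov function. The converse theorems of Massera \cite{Massera} and Kurzweil \cite{Kurzweil} show that such a function exists whenever the appropriate stability property holds, and so they determine the reach of the method; see also \cite{Yoshizawa,LSW,CLS,TeelPraly}. For systems with a Caputo derivative of order $\alpha\in(0,1)$ the direct half is in constant use, while much less is known about the converse half.

The standard direct criterion is Theorem 11 of Li, Chen and Podlubny \cite{LCP}. It concerns the system $\CD x=f(t,x)$, with initial time $0$, and a function $V$ such that
$$
\mbox{(A)}\qquad
\alpha_1(\|x\|)\le V(t,x)\le\alpha_2(\|x\|),\qquad
\CD V(t,x(t))\le-\alpha_3(\|x(t)\|)
$$
along solutions, where $\alpha_1,\alpha_2,\alpha_3$ are of class $\mathcal K$. Its conclusion is that the origin is asymptotically stable. The original argument is incomplete for nonlinear $\alpha_i$. Shi and Zhou \cite[Theorem 3.4]{ShiZhou} recently gave a full proof, through a study of the Volterra equation associated with $\CD v=-h(v)$.

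This result does not say which systems the criterion applies to. If no $V$ has been found for an asymptotically stable system, one would like to know whether one exists. The same question arises for the two kinds of function used in practice, namely continuously differentiable functions and functions of $x$ alone.

The classical constructions do not answer these questions. They attach to a point $(t,x)$ a number computed from the solution issuing from that point. The future of a Caputo solution is not determined by its present state, and the inequality in (A) involves the whole past of $V(t,x(t))$. We make use of this dependence on the past. At every time the Caputo derivative contains the negative term $-V(0,x(0))\,t^{-\alpha}/\Gamma(1-\alpha)$. If $V$ drops steeply at the start of each trajectory, this term can absorb any later transient of bounded size and duration. The task is to produce the initial drop, and whether this is possible depends on the class in which $V$ is sought.

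We now describe the earlier work. Agarwal, O'Regan and Hristova \cite{AOH} and Wu \cite{Wu} obtain sufficient conditions for stability by comparison methods. Tuan and Trinh \cite{TuanTrinh} and Gomoyunov \cite{Gomoyunov} prove the inequality $\CD V(x)\le\langle\nabla V(x),\CD x\rangle$ for convex $V$ without assuming that $x$ is differentiable. Shi and Zhou \cite{ShiZhou} state only asymptotic stability, although uniformity in the initial value can be read off from the estimate in their Remark 3.4. They do not consider a converse. The work closest to ours is that of Gallegos and Duarte-Mermoud \cite{GDM}, who give converse theorems for Lyapunov stability and for Mittag-Leffler stability of Caputo systems. The first of these properties involves no attraction and the second prescribes an algebraic rate, whereas (A) forces attraction and allows it to be arbitrarily slow. Wei and Chen \cite{WeiChen} prove a converse theorem in the discrete setting of nabla fractional systems. Caputo equations whose memory is periodically or otherwise reset are studied in \cite{Reset}. We know of no earlier characterization of the systems that satisfy (A).

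The contribution of this paper is such a characterization for three classes of functions $V$. Let $f$ be continuous; solutions need not be unique.
\begin{itemize}
\item[(I)] A continuous $V$ satisfying (A) exists if and only if the origin is equi-asymptotically stable (Theorem \ref{thm:I}).
\item[(II)] A function $V$ of class $C^1$ up to $t=0$, or equivalently of class $C^\infty$, exists if and only if the origin is equi-asymptotically stable and is also asymptotically stable for $\dot\xi=f(0,\xi)$ (Theorem \ref{thm:II}).
\item[(III)] If $f$ is locally Lipschitz in $x$, a time-independent $V$, continuous or equivalently $C^\infty$, exists if and only if the origin is asymptotically stable under resets in the sense of Definition \ref{def:reset} (Theorem \ref{thm:III}).
\end{itemize}
Each statement holds locally, and also globally with radially unbounded $V$. In each case the function that we construct satisfies the linear inequality $\CD V\le-V$. The proofs use only the monotonicity, positivity and decay properties of the kernels collected in hypothesis (H) below, so we give them in that generality.

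Section \ref{sec:direct} treats the direct implications. Theorem \ref{thm:scalar} shows that a non-negative continuous function with $\CD v\le-h(v)$, $h$ of class $\mathcal K$, satisfies
$$
v(t)+\frac{t^\alpha}{\Gamma(1+\alpha)}\,h(v(t))\le v(0).
$$
The necessity of the conditions in (I)--(III) follows from this one estimate, by letting $t\to\infty$, by letting $t\to0$, and by iteration, respectively (Theorem \ref{thm:direct}).

Section \ref{sec:converse} treats the converse implications. It ends with Theorem \ref{thm:examples}, which separates the conditions for every $\alpha\in(0,1)$. In particular, there is a Lipschitz autonomous vector field in the plane for which both the Caputo system and the ordinary differential equation are globally asymptotically stable, and yet no time-independent function satisfies (A). The same theorem gives an asymptotically stable system with no Lyapunov function at all. That example is nonautonomous, and we do not know whether an autonomous one exists.

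Our tools are an extremum principle, the chain rule with its memory remainder, and a gluing argument. For (II) we also use Kurzweil's theorem. For (III) we start from the classical supremum-and-smoothing construction \cite{Yoshizawa,LSW}, applied to restarted solutions.

The rest of the paper has three sections. Section \ref{sec:pre} contains the definitions and auxiliary lemmas, Section \ref{sec:direct} the direct theorem, and Section \ref{sec:converse} the converse theorems and the examples.

\section{Preliminaries}\label{sec:pre}

We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin of $\R^n$, $s_+=\max\{s,0\}$, and $(u*w)(t)=\int_0^tu(t-s)w(s)\dd s$. A function $[0,\infty)\to[0,\infty)$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at $0$. Throughout, $k$ and $\ell$ are kernels with the following property.
\begin{itemize}
\item[(H)] The functions $k,\ell:(0,\infty)\to[0,\infty)$ are non-increasing and integrable near $0$, and $k*\ell=1$ on $(0,\infty)$. The function $k$ is continuous and positive, and $k(t)\to0$ as $t\to\infty$.
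\end{itemize}
Put $K=1*k$ and $L=1*\ell$. From $k*\ell=1$ and $(K*\ell)(t)=t$ we get
\begin{equation}\label{eq:KL}
k(t)L(t)\le1,\qquad t\le K(t)L(t).
\end{equation}
Hence $L>0$ on $(0,\infty)$, $t/L(t)\to0$ as $t\to0^+$, and $L(t)\to\infty$ as $t\to\infty$.

For $u\in C[0,T]$ we define the distribution
$$
\D u:=\frac{\mathrm d}{\mathrm dt}\,k*(u-u(0))\quad\mbox{on }(0,T).
$$
The Caputo derivative $\D=\CD$ corresponds to
$$
k(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad
\ell(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad
L(t)=\frac{t^{\alpha}}{\Gamma(1+\alpha)}.
$$
More generally, every locally integrable, completely monotone $k$ with $k(0^+)=\infty$ and $k(\infty)=0$ has a completely monotone partner $\ell$ \cite[Chapter 5, Theorem 5.4]{GLS}, and so satisfies (H). This covers multi-term, distributed-order and tempered derivatives with orders in $(0,1)$.

Inequalities $\D u\le g$ with continuous $g$ are understood in the sense of distributions. They hold in particular if the derivative exists and satisfies the inequality at every $t>0$, and they are preserved under uniform limits of $u$ and $g$. For $u,g\in C[0,T]$, the equation $\D u=g$ is equivalent to $u=u(0)+\ell*g$. We note that $\D L=1$ and $\D t=K$.

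Functions on $[0,T]$ are extended to negative times by their value at $0$. Let $\nu$ be the measure on $(0,\infty)$ with $\nu((s,\infty))=k(s)$. If $u$ is Lipschitz, then $\D u=k*u'$ is continuous, and Fubini's theorem gives
\begin{equation}\label{eq:marchaud}
\D u(t)=\int_0^\infty\big(u(t)-u(t-s)\big)\,\nu(\mathrm ds).
\end{equation}
To reach continuous $u$ we use $u_\eps:=u(0)+\phi_\eps*(u-u(0))$, where $\phi_\eps\in C_c^\infty(0,\eps)$ is non-negative with integral $1$. Then $u_\eps$ is smooth, $u_\eps\to u$ uniformly, and $\D u\le g$ implies $\D u_\eps\le\phi_\eps*g$ on $(\eps,T]$.

We consider the system
\begin{equation}\label{eq:sys}
\D x(t)=f(t,x(t)),\qquad t>0,
\end{equation}
where $\Omega\subset\R^n$ is a domain containing $0$, $f:[0,\infty)\times\Omega\to\R^n$ is continuous, and $f(t,0)=0$. A solution is a non-continuable continuous solution of $x=x(0)+\ell*f(\cdot,x)$. Solutions exist for every initial value, and a solution that stays in a compact subset of $\Omega$ is defined on $[0,\infty)$; see \cite[Chapter 12]{GLS}. For $B_\rho\subset\Omega$, we denote by $\Sol_\rho$ the set of all solutions with $x(0)\in B_\rho$.

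\begin{definition}\label{def:lyap}
A continuous function $V$ on $[0,\infty)\times B_r$, where $B_r\subset\Omega$, is a Lyapunov function for \eqref{eq:sys} if there are $\rho\in(0,r)$ and class-$\mathcal K$ functions $\alpha_1,\alpha_2,\alpha_3$ such that $\alpha_1(\|x\|)\le V(t,x)\le\alpha_2(\|x\|)$, and
$$
\D V(t,x(t))\le-\alpha_3(\|x(t)\|)
$$
for every $x\in\Sol_\rho$ as long as $x$ stays in $B_r$. It is global if $\Omega=\R^n$, $r=\rho=\infty$ and $\alpha_1$ is unbounded.
\end{definition}

Since $\alpha_2$ may be enlarged, we always take it to be unbounded.

\begin{definition}\label{def:equi}
The origin is stable if for every $\eps>0$ there is $\delta>0$ such that all solutions in $\Sol_\delta$ stay in $B_\eps$. The ball $B_\rho$ is uniformly attracted if the solutions in $\Sol_\rho$ stay in one compact subset of $\Omega$ and $\sup_{x\in\Sol_\rho}\|x(t)\|\to0$ as $t\to\infty$. The origin is equi-asymptotically stable if it is stable and some ball is uniformly attracted. It is globally so if, moreover, $\Omega=\R^n$ and every ball is uniformly attracted.
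\end{definition}

A reset takes the current state as a new initial value, erases the memory and sets the time back to $0$.

\begin{definition}\label{def:reset}
A chain from $\xi_0$ is a finite sequence $\xi_0,\dots,\xi_m$, $m\ge0$, together with durations $\tau_i\ge0$, such that $\xi_i=x_i(\tau_i)$ for some solution $x_i$ with $x_i(0)=\xi_{i-1}$. Its length is $\sigma=\sum_{i=1}^mL(\tau_i)$. The origin is asymptotically stable under resets if
\begin{itemize}
\item[\rm(a)] for every $\eps>0$ there is $\delta>0$ such that all chains from $B_\delta$ stay in $B_\eps$;
\item[\rm(b)] for some $\rho>0$, the chains from $B_\rho$ stay in one compact subset of $\Omega$, and their endpoints tend to $0$ uniformly as $\sigma\to\infty$.
\end{itemize}
It is globally so if, moreover, $\Omega=\R^n$ and {\rm(b)} holds for every $\rho$.
\end{definition}

The length is measured with $L$ because a short step of duration $\tau$ moves the state by about $L(\tau)f(0,\xi)$.

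The next two lemmas are versions of known facts: the extremum principle \cite{Luchko}, and the fundamental identity for convolution operators \cite{GLS,VZ} with its convex consequence \cite{TuanTrinh,Gomoyunov}. We prove them at the low regularity needed here.

\begin{lemma}\label{lem:max}
Let $T>0$, $u,g\in C[0,T]$ and $\D u\le g$. If $u(T)=\max_{[0,T]}u$, then $g(T)\ge0$.
\end{lemma}
\noindent{\bf Proof.}
Put $\eta=(\eps+\max|u_\eps-u|)^{1/2}$, and let $t_\eps$ be a maximum point of $w(t)=u_\eps(t)+\eta t$ on $[0,T]$. Then $\eta(T-t_\eps)\le u_\eps(t_\eps)-u_\eps(T)\le2\eta^2$, so $t_\eps\to T$ as $\eps\to0$. For small $\eps$, \eqref{eq:marchaud} gives
$$
0\le\D w(t_\eps)\le(\phi_\eps*g)(t_\eps)+\eta K(T).
$$
The right-hand side tends to $g(T)$.
\hfill$\Box$

\begin{lemma}\label{lem:chain}
Let $z=z(0)+\ell*F$ with $F\in C([0,T];\R^m)$, and let $\Phi\in C^2(\R^m)$. Put $\Delta_\Phi(p,q)=\Phi(p)-\Phi(q)-\langle\nabla\Phi(q),p-q\rangle$. Then $\D\Phi(z)$ is continuous on $[0,T]$, and
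\begin{equation}\label{eq:chain-err}
\big|\D\Phi(z)(t)-\langle\nabla\Phi(z(t)),F(t)\rangle\big|\le4H\|F\|_\infty^2L(t),
\end{equation}
where $H$ bounds the norm of the Hessian of $\Phi$ on the convex hull of $z([0,T])$. If $\Phi$ is convex on this hull, then for $t>0$
\begin{equation}\label{eq:chain-convex}
\D\Phi(z)(t)\le\langle\nabla\Phi(z(t)),F(t)\rangle-k(t)\Delta_\Phi(z(0),z(t))\le\langle\nabla\Phi(z(t)),F(t)\rangle.
\end{equation}
\end{lemma}
\noindent{\bf Proof.}
Since $\ell$ is non-increasing, for $0<s\le t$ we have
$$
\|z(t)-z(t-s)\|\le\|F\|_\infty\big(L(t-s)-L(t)+2L(s)\big)\le2\|F\|_\infty L(s).
$$
For $s>t$ the left-hand side is at most $\|F\|_\infty L(t)$. Therefore
$$
|\Delta_\Phi(z(t-s),z(t))|\le2H\|F\|_\infty^2L(\min\{s,t\})^2 .
$$
By Fubini's theorem and \eqref{eq:KL},
$$
\int_0^\infty L(\min\{s,t\})^2\,\nu(\mathrm ds)=\int_0^t2L(s)\ell(s)k(s)\dd s\le2L(t).
$$
Thus $E(t):=\int_0^\infty\Delta_\Phi(z(t-s),z(t))\,\nu(\mathrm ds)$ is continuous by dominated convergence, and $|E(t)|\le4H\|F\|_\infty^2L(t)$.

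By \eqref{eq:marchaud}, the identity
$$
\D\Phi(z)=\langle\nabla\Phi(z),\D z\rangle-E
$$
holds when $z$ is replaced by $z_\eps$ throughout. The increments of $z_\eps$ obey the same bounds as those of $z$, and $\D z_\eps=\phi_\eps*F\to F$ boundedly on $(0,T]$. So the right-hand side converges boundedly and the left-hand side converges as a distribution. This proves the identity for $z$, and \eqref{eq:chain-err} follows. If $\Phi$ is convex, the integrand of $E$ is non-negative, and keeping only $s>t$ gives \eqref{eq:chain-convex}.
\hfill$\Box$

The second inequality of the next lemma isolates the lasting effect of the initial value.

\begin{lemma}\label{lem:square}
Let $p\ge0$ and $\D p$ be continuous on $[0,\infty)$, with $\D p\le-\gamma p$ for some $\gamma>0$. Then $\D(p^N)\le-N\gamma p^N$ for every integer $N\ge1$, and
\begin{equation}\label{eq:square}
\D(p^2)(t)+\gamma p(t)^2\le-\tfrac12\min\{\gamma,k(t)\}\,p(0)^2,\qquad t>0.
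\end{equation}
\end{lemma}
\noindent{\bf Proof.}
The first claim is \eqref{eq:chain-convex} with $\Phi(s)=s^N$. For $N=2$ the same inequality gives $\D(p^2)+\gamma p^2\le-\gamma p^2-k\,(p(0)-p)^2$. It remains to use $p^2+(p(0)-p)^2\ge p(0)^2/2$.
\hfill$\Box$

Finally, we recall Kurzweil's converse theorem \cite{Kurzweil}; see also \cite{CLS,TeelPraly}. For an ordinary differential equation without uniqueness, stability and attraction refer to all solutions.

\begin{lemma}\label{lem:kurzweil}
Let $F:\Omega\to\R^n$ be continuous, and let the origin be an asymptotically stable equilibrium of $\dot\xi=F(\xi)$. Then on some neighbourhood of the origin there is a $C^\infty$ function $U$ with $U(0)=0$, and with $U(\xi)>0$ and $\langle\nabla U(\xi),F(\xi)\rangle<0$ for $\xi\ne0$. If $\Omega=\R^n$ and the asymptotic stability is global, one may take the neighbourhood to be $\R^n$, with $U(\xi)\to\infty$ as $\|\xi\|\to\infty$.
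\end{lemma}

\section{A pointwise estimate and a stronger form of Theorem 11 of \cite{LCP}}\label{sec:direct}

We first treat the scalar inequality, and then draw from it three consequences for \eqref{eq:sys}.

\begin{theorem}\label{thm:scalar}
Let $h$ be of class $\mathcal K$, and let $v\in C[0,T]$ be non-negative with $\D v\le-h(v)$. Then
\begin{equation}\label{eq:euler}
v(t)+L(t)h(v(t))\le v(0),\qquad 0\le t\le T.
\end{equation}
\end{theorem}
\noindent{\bf Proof.}
Fix $t>0$ and put $\gamma=(v(0)-v(t))/L(t)$. The function $u=v+\gamma L$ has $u(0)=u(t)$, so its maximum over $[0,t]$ is attained at some $s\in(0,t]$. Since $\D u\le\gamma-h(v)$, Lemma \ref{lem:max} on $[0,s]$ gives $\gamma\ge h(v(s))\ge0$. From $u(s)\ge u(t)$ we then obtain $v(s)\ge v(t)+\gamma(L(t)-L(s))\ge v(t)$. Hence $\gamma\ge h(v(t))$, which is \eqref{eq:euler}.
\hfill$\Box$

\begin{remark}
In the Caputo case \eqref{eq:euler} gives $h(v(t))\le\Gamma(1+\alpha)v(0)t^{-\alpha}$, a quantitative form of \cite[Theorem 3.3]{ShiZhou}. The solution of $\CD v=-h(v)$ shows that the power $t^{-\alpha}$ is optimal, by \cite[Theorem 4.5]{ShiZhou}, and that $L$ cannot be replaced by $cL$ with $c>1$, by \cite[Theorem 4.3]{ShiZhou}. For the linear equation, \eqref{eq:euler} is the known upper bound for the relaxation function \cite[Theorem 4]{Simon}, \cite[Lemma 6.1]{VZ}.
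\end{remark}

\begin{theorem}\label{thm:direct}
Let $V$ be a Lyapunov function for \eqref{eq:sys}, and put $h=\alpha_3\circ\alpha_2^{-1}$.
\begin{enumerate}
\item[\rm(i)] The origin is equi-asymptotically stable. All solutions starting near it satisfy
\begin{equation}\label{eq:rate}
\alpha_1(\|x(t)\|)+L(t)\,h\big(\alpha_1(\|x(t)\|)\big)\le\alpha_2(\|x(0)\|),\qquad t\ge0.
\end{equation}
\item[\rm(ii)] If $V$ is of class $C^1$ up to $t=0$, the origin is asymptotically stable for $\dot\xi=f(0,\xi)$.
\item[\rm(iii)] If $V$ does not depend on $t$, the origin is asymptotically stable under resets.
\end{enumerate}
If $V$ is global, all three conclusions are global.
\end{theorem}
\noindent{\bf Proof.}
{\bf Step 1.} We prove (i). Call $\xi\in B_r$ admissible if $V(0,\xi)<\alpha_1(\rho)$. In the global case every point is called admissible. The admissible points form a neighbourhood of $0$ contained in $B_\rho$. Let $x$ start at an admissible point, and put $v(t)=V(t,x(t))$. While $x$ stays in $B_r$ we have $\D v\le-h(v)$, so \eqref{eq:euler} holds and $\alpha_1(\|x(t)\|)\le v(0)$. In the local case this gives $\|x(t)\|<\rho<r$, so $x$ never leaves $B_\rho$. In the global case it shows that $x$ is bounded. In both cases $x$ is defined on $[0,\infty)$ and \eqref{eq:euler} holds for all $t$. The bounds on $V$ give \eqref{eq:rate}. Since $L(t)\to\infty$, this proves (i).

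\noindent{\bf Step 2.} We prove (ii). Let $x$ start at an admissible $\xi\ne0$. As $t\to0^+$ we have $x(t)=\xi+L(t)f(0,\xi)+o(L(t))$ and $t=o(L(t))$. By \eqref{eq:euler},
\begin{equation}\label{eq:frozen}
\langle\nabla_xV(0,\xi),f(0,\xi)\rangle=\lim_{t\to0^+}\frac{v(t)-v(0)}{L(t)}\le-h(V(0,\xi))<0.
\end{equation}
Thus $V(0,\cdot)$ is a strict Lyapunov function for $\dot\xi=f(0,\xi)$ in the classical sense. In the global case it is radially unbounded.

\noindent{\bf Step 3.} We prove (iii). Consider a chain of length $\sigma$ from an admissible $\xi_0$. By induction and \eqref{eq:euler}, every $\xi_i$ is admissible and
$$
V(\xi_i)+L(\tau_i)h(V(\xi_i))\le V(\xi_{i-1}).
$$
In particular $V(\xi_i)\ge V(\xi_m)$. Summing over $i$ gives $V(\xi_m)+\sigma h(V(\xi_m))\le V(\xi_0)$, which implies (a) and (b) of Definition \ref{def:reset}.
\hfill$\Box$

\section{Converse theorems for continuous, smooth and time-independent Lyapunov functions}\label{sec:converse}

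The three classes of Lyapunov functions correspond to three choices of a clock:
$$
\vartheta(t)=L(t),\qquad\vartheta(t)=t,\qquad\vartheta(t)=0.
$$
A function $P$ on $[0,\infty)\times\R^n$ is called $\vartheta$-smooth if $P(t,x)=\Phi(\vartheta(t),x)$ with $\Phi\in C^\infty(\R^{1+n})$. Along a solution $x$, we write $P$ and $\D P$ for $t\mapsto P(t,x(t))$ and its derivative. Lemma \ref{lem:chain}, applied to $z=(\vartheta,x)$, shows that $\D P$ is continuous. The inequalities obtained below therefore hold pointwise.

We shall build Lyapunov functions from pieces that vanish near the origin.

\begin{definition}\label{def:block}
Fix a clock $\vartheta$. Let $B_\rho$ be uniformly attracted and let $0<a\le\rho$. An $(a,\rho)$-block with gap $d>0$ is a $\vartheta$-smooth function $P\ge0$, non-increasing in $t$, such that
\begin{itemize}
\item[\rm(B1)] $P(t,x)=0$ for $\|x\|\le d$;
\item[\rm(B2)] $\inf\{P(t,x):t\ge0,\ \|x\|\ge a\}>0$;
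\item[\rm(B3)] there is $\gamma>0$ such that $\D P\le-\gamma P$ along all solutions in $\Sol_\rho$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:transient}
Let $B_\rho$ be uniformly attracted, let $\gamma>0$, and let $P\ge0$ be a $\vartheta$-smooth function satisfying {\rm(B1)} for some $d>0$. Then there is $C>0$ such that
$$
\D P+\gamma P\le C\min\{\gamma,k(t)\},\qquad t>0,
$$
along all solutions in $\Sol_\rho$.
\end{lemma}
\noindent{\bf Proof.}
Choose $T>0$ such that $\|x(t)\|\le d$ for all $t\ge T$ and $x\in\Sol_\rho$. On $(0,T]$ the left-hand side is bounded uniformly over $\Sol_\rho$ by \eqref{eq:chain-err}, while $k(t)\ge k(T)>0$. At a time $t>T$ the non-negative function $P$ vanishes. Lemma \ref{lem:max}, applied on $[0,t]$ to $u=-P$ and $g=-\D P$, gives $\D P(t)\le0$.
\hfill$\Box$

\begin{lemma}\label{lem:glue}
Fix a clock $\vartheta$.
\begin{enumerate}
\item[\rm(i)] Let $B_\rho$ be uniformly attracted, and suppose that $(a,\rho)$-blocks exist for all $a\in(0,\rho]$. Then there is a $\vartheta$-smooth Lyapunov function $V$ with $\D V\le-V$ along $\Sol_\rho$.
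\item[\rm(ii)] Let $\Omega=\R^n$ and let the hypotheses of {\rm(i)} hold for every $\rho$. Suppose that there are $(m,m+1)$-blocks whose gaps tend to infinity with $m$. Then there is a $\vartheta$-smooth global Lyapunov function $V$ with $\D V\le-V$ along all solutions.
\end{enumerate}
In both cases $V$ is a sum of positive multiples of integer powers of blocks.
\end{lemma}
\noindent{\bf Proof.}
By Lemma \ref{lem:square}, after raising each block to a power we may assume that (B3) holds with $\gamma=1$.

\noindent{\bf Step 1.} We prove (i). For $j\ge1$ let $P_j=\Phi_j(\vartheta,x)$ be a $(\rho/j,\rho)$-block. Choose $\eps_j>0$ so that the $C^j$ norm of $\eps_j\Phi_j$ on the ball of radius $j$ in $\R^{1+n}$ is at most $2^{-j}$. Then $V=\sum_j\eps_jP_j$ is $\vartheta$-smooth and non-increasing in $t$, and $V(t,0)=0$. Along each solution in $\Sol_\rho$ the series converges locally uniformly, so $\D V\le-V$.

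By (B2), the non-decreasing function $\omega(s)=\inf\{V(t,x):t\ge0,\ \|x\|\ge s\}$ is positive for $s>0$. The requirements of Definition \ref{def:lyap} hold with the class-$\mathcal K$ functions
\begin{equation}\label{eq:alphas}
\alpha_1(s)=\alpha_3(s)=\frac1{1+s}\int_0^s\omega(u)\dd u,\qquad
\alpha_2(s)=s+\max_{\|x\|\le s}V(0,x).
\end{equation}

\noindent{\bf Step 2.} We prove (ii). Let $P_j$ now be a $(1/j,j)$-block, and form $V_0=\sum_j\eps_jP_j$ as in Step 1. Let $Q_m$ be the square of an $(m,m+1)$-block with gap $d_m$, where $d_m\to\infty$. Let $q_m>0$ be the infimum of $Q_m$ over $t\ge0$, $\|x\|\ge m$. We choose numbers $N_m>0$ inductively so that $V_m=V_{m-1}+N_mQ_m$ satisfies
\begin{equation}\label{eq:induct}
\D V_m+V_m\le0\quad\mbox{along }\Sol_{m+1}.
\end{equation}
The function $V_0$ has this property. Suppose that $V_{m-1}$ has it, and put $\kappa(t)=\min\{1,k(t)\}$. Along $\Sol_{m+1}$ we have $\D P_j+P_j\le0$ for $j\ge m+1$. Lemma \ref{lem:transient} applies to each of the finitely many other terms of $V_{m-1}$. Together with \eqref{eq:square}, this gives a constant $C_m>0$ such that, along $\Sol_{m+1}$,
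$$
\D V_{m-1}+V_{m-1}\le C_m\kappa(t),\qquad
\D Q_m+Q_m\le-\tfrac12\kappa(t)\,Q_m(0,x(0)).
$$
Take $N_m=(2C_m+m)/q_m$. For $m\le\|x(0)\|\le m+1$, these two inequalities give \eqref{eq:induct}. For $\|x(0)\|\le m$ it follows from the second one and the induction hypothesis.

Since $d_m\to\infty$, on each set $[0,\infty)\times B_R$ the functions $V_m$ are eventually independent of $m$. Their limit $V$ is $\vartheta$-smooth. (Each block is represented by a function $\Phi$ that we may take to vanish for $\|x\|\le d/2$ and all values of its first argument, by multiplying it by a cutoff in $x$.) Every solution is bounded, so $\D V\le-V$ along all solutions. Finally $V\ge N_mq_m\ge m$ for $\|x\|\ge m$, so the function $\alpha_1$ in \eqref{eq:alphas} is unbounded.
\hfill$\Box$

From now on we put
$$
\psi(s)=\int_0^{s_+}e^{-1/u}\dd u,\qquad s\in\R.
$$
This function is smooth, convex and non-decreasing. It is positive exactly for $s>0$, and $\psi(s)\le s\psi'(s)$. If the origin is stable, we fix for each $a>0$ a number $\delta(a)\in(0,a/2]$ such that the solutions in $\Sol_{\delta(a)}$ stay in $B_{a/2}$. If it is globally equi-asymptotically stable, each family $\Sol_\rho$ is uniformly bounded, and we arrange that $\delta(a)\to\infty$ as $a\to\infty$.

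\begin{lemma}\label{lem:block}
Let the origin be stable and let $B_\rho$ be uniformly attracted. Let $U\in C^\infty(\R^n)$ satisfy $U(0)=0$ and $\inf_{\|x\|\ge s}U(x)>0$ for all $s>0$. Suppose that for each $\eta>0$ there are $M,c>0$ such that, for all $x\in\Sol_\rho$, the function $y(t)=U(x(t))-\eta-M\vartheta(t)$ satisfies
\begin{equation}\label{eq:drop}
\D y(t)\le-c\quad\mbox{whenever }y(t)>0.
\end{equation}
Then for each $a\in(0,\rho]$ there is an $(a,\rho)$-block of the form
\begin{equation}\label{eq:block}
P(t,x)=N\psi\big(U(x)-\eta-M\vartheta(t)\big)^2+\psi\big(\|x\|^2-a^2/4\big),\qquad N>0.
\end{equation}
Its gap depends only on $a$, $\delta(a)$ and $U$. The gap tends to infinity with $a$ if $\delta(a)$ does and $U$ is radially unbounded.
\end{lemma}
\noindent{\bf Proof.}
Put $\eta=\frac12\inf_{\|x\|\ge\delta(a)}U(x)$ and take the corresponding $M$ and $c$. Property (B2) is clear. Property (B1) holds with the largest $d\le a/2$ such that $U\le\eta$ on $B_d$, and this gives the claims about the gap.

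To prove (B3), let $R>0$ bound $U$ along $\Sol_\rho$ and put $\gamma=c/R$. Since $\psi(y)\le R\psi'(y)$, inequalities \eqref{eq:chain-convex} and \eqref{eq:drop} give $\D\psi(y)\le-c\psi'(y)\le-\gamma\psi(y)$. By Lemma \ref{lem:square},
\begin{equation}\label{eq:reservoir}
\D\big(\psi(y)^2\big)+\gamma\psi(y)^2\le-\tfrac12\min\{\gamma,k(t)\}\,\psi(y(0))^2 .
\end{equation}
If $\|x(0)\|\le\delta(a)$, the second term of \eqref{eq:block} vanishes identically along $x$, and (B3) follows from \eqref{eq:reservoir}. Otherwise $y(0)\ge\eta$. With the constant $C$ of Lemma \ref{lem:transient} for the second term of \eqref{eq:block}, we then have
$$
\D P+\gamma P\le\big(C-\tfrac12N\psi(\eta)^2\big)\min\{\gamma,k(t)\}.
$$
It suffices to take $N=2C/\psi(\eta)^2$.
\hfill$\Box$

We can now characterize the systems to which the fractional Lyapunov theorem applies.

\begin{theorem}\label{thm:I}
Assume {\rm(H)} and let $f$ be continuous. The following are equivalent.
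\begin{enumerate}
\item[\rm(i)] System \eqref{eq:sys} has a Lyapunov function.
\item[\rm(ii)] The origin is equi-asymptotically stable.
\item[\rm(iii)] There is a Lyapunov function $V(t,x)=\Phi(L(t),x)$ with $\Phi\in C^\infty(\R^{1+n})$, which is convex and radial in $x$ and satisfies $\D V\le-V$ along all solutions starting near the origin.
\end{enumerate}
The global versions of these statements are also equivalent, the inequality in {\rm(iii)} then holding along all solutions.
\end{theorem}
\noindent{\bf Proof.}
Clearly (iii) implies (i), and (i) implies (ii) by Theorem \ref{thm:direct}. Assume (ii). Let $B_\rho$ be uniformly attracted, and let the compact set $\Sigma\subset\Omega$ contain the solutions in $\Sol_\rho$. We verify \eqref{eq:drop} for $\vartheta=L$ and $U(x)=\|x\|^2$. Choose $M$ with
$$
ML(1)\ge\max_\Sigma U,\qquad M\ge1+2\max_{[0,1]\times\Sigma}\|x\|\,\|f(t,x)\|.
$$
If $y(t)>0$, then $t<1$, and \eqref{eq:chain-convex} gives $\D y(t)\le2\langle x(t),f(t,x(t))\rangle-M\le-1$. Lemmas \ref{lem:block} and \ref{lem:glue} now yield $V$, both locally and globally. The blocks \eqref{eq:block} are non-negative, convex and radial in $x$. These properties pass to powers and sums.
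\hfill$\Box$

\begin{remark}
By Theorem \ref{thm:I}, a nonlinear dissipation rate in {\rm(A)} can always be exchanged for a linear one by changing $V$. This does not give an algebraic decay rate for $x$, because the new function $\alpha_1$ is flat at $0$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:I} uses the equation only through two facts. Solutions confined to a compact subset of $\Omega$ are global, and their derivatives $\D x$ are continuous and uniformly bounded on bounded time intervals. So the theorem also holds for systems ${}^C_0D_t^{\beta_i}x_i=f_i(t,x)$ with different orders $\beta_i\in[\alpha,1]$, when {\rm(A)} is taken with the order $\alpha$. Indeed, $\CD x_i$ is then the Riemann--Liouville integral of order $\beta_i-\alpha$ of $f_i(\cdot,x)$.
\end{remark}

The function in Theorem \ref{thm:I}(iii) obtains its initial drop from the cusp of $L$ at $t=0$. Without a cusp, the drop has to come from the vector field.

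\begin{theorem}\label{thm:II}
Assume {\rm(H)} and let $f$ be continuous. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] System \eqref{eq:sys} has a Lyapunov function of class $C^1$ up to $t=0$.
\item[\rm(ii)] The origin is equi-asymptotically stable for \eqref{eq:sys} and asymptotically stable for $\dot\xi=f(0,\xi)$.
\item[\rm(iii)] There is a Lyapunov function $V\in C^\infty([0,\infty)\times\R^n)$ with $\D V\le-V$ along all solutions starting near the origin.
\end{enumerate}
The global versions of these statements are also equivalent.
\end{theorem}
\noindent{\bf Proof.}
In view of Theorem \ref{thm:direct}, we need only show that (ii) implies (iii). Let $U$ be given by Lemma \ref{lem:kurzweil} for $F=f(0,\cdot)$.

In the local case, take a ball $\Sigma=B_r\subset\Omega$ in the interior of the domain of $U$. Using a cutoff, we modify $U$ outside $\Sigma$ so that it is smooth on $\R^n$, positive away from $0$, and equal to $1$ outside a compact set. Then we take a uniformly attracted ball $B_\rho$ so small that the solutions in $\Sol_\rho$ stay in $\Sigma$. In the global case, $\rho$ is arbitrary and $\Sigma$ is a ball containing the solutions in $\Sol_\rho$.

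We verify \eqref{eq:drop} for $\vartheta(t)=t$. Let $\eta>0$. There is $c>0$ such that $\langle\nabla U(\xi),f(0,\xi)\rangle\le-2c$ on the compact set $\{\xi\in\Sigma:U(\xi)\ge\eta\}$. By \eqref{eq:chain-err} and the uniform continuity of $f$ on $[0,1]\times\Sigma$, there is $t_1>0$ such that
$$
\D U(x(t))\le-c\quad\mbox{if }x\in\Sol_\rho,\ t\le t_1\mbox{ and }U(x(t))\ge\eta.
$$
Put $M=t_1^{-1}\max_\Sigma U$. If $y(t)>0$, then $t<t_1$ and $U(x(t))>\eta$. Hence $\D y(t)=\D U(x(t))-MK(t)\le-c$. Lemmas \ref{lem:block} and \ref{lem:glue} complete the proof.
\hfill$\Box$

For a time-independent function the blocks \eqref{eq:block} are no longer available. We construct instead a function that lies strictly below its initial value at all later times, and then magnify this difference by a steep convex function.

\begin{theorem}\label{thm:III}
Assume {\rm(H)}. Let $f$ be continuous, and Lipschitz in $x$ on each compact subset of $[0,\infty)\times\Omega$. The following are equivalent.
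\begin{enumerate}
\item[\rm(i)] System \eqref{eq:sys} has a time-independent Lyapunov function.
\item[\rm(ii)] The origin is asymptotically stable under resets.
\item[\rm(iii)] There is a time-independent Lyapunov function $V\in C^\infty(\R^n)$ with $\D V\le-V$ along all solutions starting near the origin.
\end{enumerate}
The global versions of these statements are also equivalent.
\end{theorem}
\noindent{\bf Proof.}
By Theorem \ref{thm:direct}, it remains to show that (ii) implies (iii). Take $\rho$ such that Definition \ref{def:reset}(b) holds for $B_{2\rho}$; in the global case $\rho$ is arbitrary. Chains with one step show that $B_\rho$ is uniformly attracted. Let $\mathcal R\supset B_{2\rho}$ be the set of endpoints of chains from $B_{2\rho}$. It lies in a compact set $\Sigma\subset\Omega$, and solutions starting in $\mathcal R$ stay in $\mathcal R$.

Fix $a\in(0,\rho]$, and choose $\delta\in(0,a/2]$ such that all chains from $B_\delta$ stay in $B_{a/2}$. In the global case the chains from any ball are uniformly bounded, so we can arrange that $\delta\to\infty$ as $a\to\infty$. By Lemma \ref{lem:glue} with $\vartheta=0$, it suffices to construct a time-independent $(a,\rho)$-block with gap $\delta/2$.

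\noindent{\bf Step 1.} We estimate the dependence on the initial value. Let $T>0$ and let $\Lambda$ be a Lipschitz constant of $f$ in $x$ on $[0,T]\times\Sigma$. Choose $\mu>0$ with $\Lambda\int_0^Te^{-\mu s}\ell(s)\dd s\le\frac12$. The distance $w(t)$ between two solutions starting at $\xi,\zeta\in\mathcal R$ satisfies $w\le\|\xi-\zeta\|+\Lambda\,\ell*w$. Hence $\max_{[0,T]}e^{-\mu t}w(t)\le2\|\xi-\zeta\|$. In particular the solution $x(t;\xi)$ starting at $\xi$ is unique. Inserting this bound in the integral equation gives, with $C_T=2\Lambda e^{\mu T}$,
\begin{equation}\label{eq:dep}
\|x(t;\xi)-x(t;\zeta)-(\xi-\zeta)\|\le C_TL(t)\|\xi-\zeta\|,\qquad \xi,\zeta\in\mathcal R,\quad 0\le t\le T.
\end{equation}

\noindent{\bf Step 2.} We construct a Lipschitz function that decreases along chains. For $\xi\in\mathcal R$ put
$$
G(\xi)=\sup\,e^{\sigma}\big(\|\xi_m\|-a/2\big)_+,
$$
where the supremum is over all chains from $\xi$, with length $\sigma$ and endpoint $\xi_m$. A chain from $\mathcal R$ is the final part of a chain from $B_{2\rho}$. So there is $S>0$ such that all chains of length greater than $S$ contribute $0$. Choose $T_0$ with $L(T_0)>S$. For fixed durations $\tau_1,\dots,\tau_m$ with $\sigma\le S$, each $\tau_i$ is less than $T_0$. By \eqref{eq:dep}, the map $\xi\mapsto\xi_m$ is Lipschitz on $\mathcal R$ with constant
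$$
\prod_{i=1}^m\big(1+C_{T_0}L(\tau_i)\big)\le e^{C_{T_0}S}.
$$
This bound does not depend on the number of resets. Hence $G$ is finite and Lipschitz on $\mathcal R$. It vanishes on $B_\delta$, and the trivial chain gives $G(\xi)\ge(\|\xi\|-a/2)_+$. Placing one more step at the beginning of a chain shows that
\begin{equation}\label{eq:Gdec}
G(x(t;\xi))\le e^{-L(t)}G(\xi),\qquad \xi\in\mathcal R,\quad t\ge0.
\end{equation}
Extend $G$ to a Lipschitz function on $\R^n$ and replace it by its maximum with $(\|\xi\|-a/2)_+$. This does not change $G$ on $\mathcal R$. Let $\Lambda_G$ be the Lipschitz constant of the resulting function.

\noindent{\bf Step 3.} We smooth $G$. Put $\eta=a/8$, and choose $T>0$ such that $\|x(t)\|\le\delta/2$ for all $t\ge T$ and $x\in\Sol_\rho$. Take $\eps>0$ with
$$
\eps\le\delta/2,\qquad\Lambda_G\eps\le\eta,\qquad\Lambda_GC_Te^{L(T)}\eps\le\eta.
$$
Let $\widetilde G$ be the convolution of $G$ on $\R^n$ with a smooth probability density supported in $B_\eps$, and put $U=\widetilde G-2\eta$. Then $U$ is smooth, and
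\begin{equation}\label{eq:Usign}
U=-2\eta\ \mbox{ on }B_{\delta/2},\qquad U(\xi)\ge\eta\ \mbox{ for }\|\xi\|\ge a.
\end{equation}
Let $x\in\Sol_\rho$, $\xi=x(0)$, $t\le T$ and $\zeta\in B_\eps$. Then $\xi-\zeta\in B_{2\rho}$, so \eqref{eq:dep} and \eqref{eq:Gdec} give
$$
G(x(t)-\zeta)\le G(x(t;\xi-\zeta))+\Lambda_GC_T\eps L(t)\le e^{-L(t)}\big(G(\xi-\zeta)+\eta L(t)\big).
$$
We average over $\zeta$ and use $e^{L}\ge1+L$ to get $(1+L(t))\widetilde G(x(t))\le\widetilde G(\xi)+\eta L(t)$. In terms of $y(t)=U(x(t))$ this reads
\begin{equation}\label{eq:ygap}
y(0)-y(t)\ge L(t)\big(y(t)+\eta\big),\qquad0\le t\le T.
\end{equation}

\noindent{\bf Step 4.} We examine the times at which $y$ is positive. If $y(t)>0$, then $t<T$ by \eqref{eq:Usign}, and $y(0)>0$ by \eqref{eq:ygap}. Dividing \eqref{eq:ygap} at time $s$ by $L(s)$ and letting $s\to0^+$, we find that
$$
\langle\nabla U(\xi),f(0,\xi)\rangle\le-\big(y(0)+\eta\big)<-\eta .
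$$
On the other hand, \eqref{eq:chain-err} and the bound $\|x(s)-\xi\|\le L(s)\max_{[0,T]\times\Sigma}\|f\|$ show that $\D y(s)\to\langle\nabla U(\xi),f(0,\xi)\rangle$ as $s\to0^+$, uniformly over $\Sol_\rho$. They also give a uniform bound $\D y\le C$ on $[0,T]$, with $C>0$. Consequently there is $t_1\in(0,T)$, independent of $x\in\Sol_\rho$, such that whenever $y(t)>0$ one of the following holds:
\begin{equation}\label{eq:cases}
\begin{array}{ll}
t\le t_1 &\mbox{and}\quad\D y(t)\le-\eta/2;\\[1mm]
t_1<t<T &\mbox{and}\quad y(0)-y(t)\ge b:=\eta L(t_1).
\end{array}
\end{equation}

\noindent{\bf Step 5.} We construct the block. Choose $N>0$ with $k(T)Nb^2\ge2C+\eta$, and put $\Psi(s)=e^{Ns}\psi(s)$. This function is smooth and convex, and $\Psi'\ge N\Psi$. Since $e^{-Ns}\Psi'(s)=N\psi(s)+\psi'(s)$ is non-decreasing, we have $\Psi'(s+u)\ge e^{Nu}\Psi'(s)$ for $u\ge0$. In the second case of \eqref{eq:cases}, it follows that
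$$
\Delta_\Psi(y(0),y(t))=\int_0^{y(0)-y(t)}\big(\Psi'(y(t)+u)-\Psi'(y(t))\big)\dd u\ge\frac{Nb^2}2\,\Psi'(y(t)).
$$
By \eqref{eq:chain-convex} and the choice of $N$, we obtain
$$
\D\Psi(y)(t)\le-\frac\eta2\,\Psi'(y(t))\le-\frac{N\eta}2\,\Psi(y(t)).
$$
The same inequalities follow directly from \eqref{eq:chain-convex} in the first case of \eqref{eq:cases}. They also hold when $y(t)\le0$, because then $\Psi(y(t))=\Psi'(y(t))=0$. Thus $P=\Psi\circ U$ satisfies (B3). By \eqref{eq:Usign} it is an $(a,\rho)$-block with gap $\delta/2$.
\hfill$\Box$

Theorems \ref{thm:I}--\ref{thm:III} show that the condition in (III) implies the one in (II) for locally Lipschitz $f$. The condition in (II) implies the one in (I), which implies asymptotic stability. None of these implications can be reversed.

\begin{theorem}\label{thm:examples}
Let $\D=\CD$ with $\alpha\in(0,1)$.
\begin{enumerate}
\item[\rm(i)] There is a nonautonomous system in $\R^3$, with $f$ continuous and smooth in $x$, whose origin is stable and attracts every solution, and which has no Lyapunov function.
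\item[\rm(ii)] The system $\D z=iz$ in $\mathbb C\cong\R^2$ has a global Lyapunov function, but no Lyapunov function of class $C^1$ up to $t=0$.
\item[\rm(iii)] There is an autonomous, globally Lipschitz system in $\R^2$ which has a global Lyapunov function of class $C^\infty$, but no time-independent Lyapunov function, even a local and merely continuous one.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.}
We use standard facts about the Mittag-Leffler functions. The function $e(t)=E_\alpha(-t^\alpha)$ takes values in $(0,1]$ and tends to $0$ \cite{Simon}. Since $\arg i>\alpha\pi/2$, the function $E(t)=E_\alpha(it^\alpha)$ tends to $0$, and $R(t)=t^{\alpha-1}E_{\alpha,\alpha}(it^\alpha)$ belongs to $L^1(0,\infty)$. For continuous $g$, the solution of $\D z=iz+g$ is $z=Ez(0)+R*g$. For these three facts see \cite{CDST}.

\noindent{\bf Step 1.} We prove (i). For $\xi\in\R^2$ put
$$
\zeta(t,\xi)=\frac{t\,\xi_1\xi_2}{1+t^2\xi_2^2},\qquad
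g(t,\xi)=\zeta(t,\xi)+\int_0^tk(t-s)\,\partial_s\zeta(s,\xi)\dd s,
$$
and consider, for $(y,u)\in\R^2\times\R$, the system
$$
\D y=-y,\qquad\D u=-u+g\big(t,y/e(t)\big).
$$
Its solutions are $y=e(t)y(0)$ and $u=e(t)u(0)+\zeta(t,y(0))$. We have $|\zeta(t,\xi)|\le|\xi_1|/2$, and $\zeta(t,\xi)\to0$ as $t\to\infty$ for each $\xi$. So the origin is stable and attracts every solution. But $\zeta(t,(s,1/t))=s/2$ for all $s,t>0$, so no ball is uniformly attracted. By Theorem \ref{thm:I} there is no Lyapunov function.

\noindent{\bf Step 2.} We prove (ii). The solutions are $z=E(t)z(0)$, so the origin is globally equi-asymptotically stable. It is not asymptotically stable for $\dot\xi=i\xi$. The claim follows from Theorems \ref{thm:I} and \ref{thm:II}.

\noindent{\bf Step 3.} We define the system for (iii). Let $\chi\in C_c^\infty(0,1)$ satisfy $0\le\chi\le1$ and $\int\chi=\frac12$. Put $\eps=1/(2\|R\|_{L^1})$. For $w\in(0,1)$ let
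$$
f(z)=\big(i+\eps\,b_w(\arg z)\big)z,\qquad
b_w(\theta)=\frac w{8\pi}-\chi(\theta/w),\quad-\pi\le\theta\le\pi,
$$
with $f(0)=0$. This is a rotation with damping in a thin sector and weak growth elsewhere. The field is positively homogeneous of degree one and smooth away from $0$, hence globally Lipschitz. For $\dot\xi=f(\xi)$ the angle increases at unit speed, and $\log|\xi|$ changes by $\eps\int b_w=-\eps w/4$ in each turn. So this equation is globally asymptotically stable.

Since $|b_w|\le1$, the solutions of $\D z=f(z)$ satisfy $|z|\le|E|\,|z(0)|+\eps\,|R|*|z|$. It follows that
\begin{equation}\label{eq:zbound}
\sup|z|\le2\sup|E|\cdot|z(0)|.
\end{equation}
The same inequality shows that the bounded function $Z(t)=\sup_{z\in\Sol_1}|z(t)|$ satisfies $\limsup_{t\to\infty}Z\le\frac12\limsup_{t\to\infty}Z$. Hence $Z(t)\to0$, and by homogeneity the origin is globally equi-asymptotically stable. Theorem \ref{thm:II} provides a global $C^\infty$ Lyapunov function.

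\noindent{\bf Step 4.} We show that a solution started just before the sector avoids most of the damping. Since $1/\alpha>1$, we can fix $N>2$ with $N(2/N)^{1/\alpha}\le\frac18$. Define $\tau'<\tau$ by $L(\tau')=2w$ and $L(\tau)=Nw$, so that $\tau'/\tau=(2/N)^{1/\alpha}$. Let $z$ be the solution with $z(0)=1$, and put $\theta=\arg z$. The following estimates are uniform on $[0,\tau]$ as $w\to0$.

By \eqref{eq:zbound} and the integral equation, $z=1+O(w)$. Hence $f(z)=i-\eps\chi(\theta/w)+O(w)$. Using the integral equation again and taking logarithms, we get
$$
\theta=L+O(w^2),\qquad\log|z|=-\eps J+O(w^2),\qquad J:=\ell*\chi(\theta/w).
$$
For small $w$ we therefore have $\chi(\theta/w)=0$ on $[\tau',\tau]$. By the concavity of $L$,
$$
J(\tau)\le L(\tau)-L(\tau-\tau')\le\frac{\tau'}{\tau}L(\tau)\le\frac w8 .
$$
Now follow the orbit of $\dot\xi=f(\xi)$ from $z(\tau)$ until it meets the positive real axis, at a point $q$. This arc avoids the damping sector, so
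$$
\log q\ge-\frac{\eps w}8+\frac{\eps w}{8\pi}\big(2\pi-\theta(\tau)\big)+O(w^2)=\frac{\eps w}8+O(w^2).
$$
We fix $w$ so small that $q>1$.

\noindent{\bf Step 5.} Suppose that a time-independent Lyapunov function $V$ exists. By Theorem \ref{thm:III} we may take it to be smooth. Both equations are invariant under multiplication by $s>0$. For small $s$, \eqref{eq:euler} gives $V(sz(\tau))\le V(s)$, and \eqref{eq:frozen} gives $V(sq)\le V(sz(\tau))$. Thus $V(sq)\le V(s)$ for all small $s>0$. By iteration, $V(s)\le V(sq^{-j})\to0$ as $j\to\infty$. This contradicts $V(s)\ge\alpha_1(s)>0$, and (iii) is proved.
\hfill$\Box$

\begin{remark}
The gap between asymptotic and equi-asymptotic stability in part {\rm(i)} is familiar from nonautonomous ordinary differential equations \cite{Massera}. Parts {\rm(ii)} and {\rm(iii)} have no counterpart at order one, where Lemma \ref{lem:kurzweil} gives every asymptotically stable autonomous system a smooth time-independent Lyapunov function. Two questions are left open here. The first is whether asymptotic stability implies equi-asymptotic stability for autonomous Caputo systems. The second is whether the Lipschitz condition can be removed from Theorem \ref{thm:III}.
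\end{remark}

\end{document}
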